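# Max-Following from Coarse Value Estimates: Optimal Oracle Accuracy and Query Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a reinforcement learning problem is too large to solve from scratch, one can combine $K$ existing policies by following, at each state, one whose value is within $\beta$ of the best. Hussing, Kearns, Roth, Sengupta and Sorrell (2024) compete with this benchmark to error $\varepsilon$ over horizon $H$. For $\beta=\varepsilon/H$, they make $O(HK)$ queries to a regression oracle with squared error $\alpha=\Theta(\varepsilon^3/(KH^4))$.

We show that $\alpha=\Theta(\varepsilon^2/H^2)$ is necessary and sufficient. If the learner can return to visited states, every $\alpha<\beta^2/4$ suffices and no $\alpha>\beta^2/4$ does. For $\alpha\le\beta^2/5$, the optimal number of queries is then $\Theta\big(HK(1+\log(KH/\varepsilon)/\log(\beta^2/\alpha))\big)$. With episodic access alone, $\alpha=\beta^2/100$ suffices with polynomially many queries, provided the oracle's answers have polynomial description length. We determine that query complexity up to a logarithmic factor.

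## 1 Introduction

Finding an optimal policy in a large Markov decision process (MDP) can be computationally hard even when regression is easy (Golowich et al., 2024). A more modest aim is to make good use of $K$ *constituent* policies that are already available. The *max-following* rule does so by acting, at every state, as the constituent with the largest value there.

Hussing et al. (2024) reduced this aim to regression. Their benchmark is the worst policy that always follows a constituent whose value is within $\beta$ of the maximum. Their algorithm, $\mathsf{MaxIteration}$, fits each constituent's value function once per time step. The proof of their main result, their Theorem 3.1, shows that it loses $O(\varepsilon)$ against the benchmark if each fit has mean squared error of order

$$\alpha_0:=\frac{\varepsilon\beta^2}{KH^2}.$$

They take $\beta=\Theta(\varepsilon/H)$, so that the benchmark also competes with the best constituent. This gives $\alpha_0=\Theta(\varepsilon^3/(KH^4))$.

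The required accuracy determines which function classes can be used, because additional data does not remove approximation error. The benchmark ignores value gaps below $\beta$, so one might hope that squared error of order $\beta^2$ is enough. The remaining factor $\varepsilon/(KH^2)$ guards against an oracle that concentrates its error on a few important states. We show how to remove this factor and what its removal costs.

### 1.1 Results

Our main result is an algorithm, $\mathsf{MaxBoost}$, that meets the same benchmark with the same oracle at accuracy $\alpha=\Theta(\beta^2)$. For fixed $\beta$, this accuracy is independent of $\varepsilon$, $H$ and $K$. The algorithm checks the oracle's answers at training states and directs later queries to the states where they were wrong. There are two ways to perform the checks.

**With resets** (Theorem 3.1), the checks are rollouts from visited states, and any $\alpha<\beta^2/4$ suffices. For $\beta=\varepsilon/H$, this gives $\alpha=\varepsilon^2/(5H^2)$ with $O(HK\log(KH/\varepsilon))$ queries. With only $O(HK)$ queries, the factor $\varepsilon/(KH^2)$ in $\alpha_0$ can be replaced by any fixed positive power of itself (Corollary 3.3).

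**Without resets** (Theorem 3.2), the checks are further oracle queries. If the oracle's answers have $b$-bit descriptions, any $\alpha\le\beta^2/100$ suffices, with $\widetilde O(HK(1+b\alpha/\alpha_0))$ queries.

Theorems 4.1 and 4.2 give matching lower bounds. The table lists the optimal number of queries, where $C$ is an absolute constant.

| Oracle accuracy | With resets | Episodic access |
|---|---|---|
| $\alpha\le\alpha_0/4$ (upper bound by Hussing et al.) | $\Theta(HK)$ | $\Theta(HK)$ |
| $C\alpha_0\le\alpha\le\beta^2/100$ | $\Theta\Big(HK\Big(1+\frac{\log(KH/\varepsilon)}{\log(\beta^2/\alpha)}\Big)\Big)$ | $\widetilde\Theta\big(HK\,b\,\alpha/\alpha_0\big)$ |
| $\alpha>\beta^2/4$ | impossible | impossible |

Our improvement in accuracy therefore uses either resets or additional queries. Theorem 4.2 shows that every improvement beyond a constant factor must do the same.

### 1.2 Related work

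The closest work is Hussing et al. (2024), whose guarantee is, to our knowledge, the best previously known for this problem. We keep their step-by-step construction of the policy, which resembles forward training (Ross and Bagnell, 2010). Lemma 3.5 is their coupling argument. They also observed that small value errors can derail the greedy policy. Cheng et al. (2020) and Liu et al. (2023) study the incomparable max-aggregation benchmark under online learnability assumptions.

Our upper bounds use boosting. Filtering examples, giving up on the hardest ones, and multiplicative reweighting are due to Schapire (1990), Freund (1995), and Freund and Schapire (1997). The nearest regression booster is MedBoost (Kégl, 2003; see also Hanneke et al., 2019). Given exact labels, MedBoost and Markov's inequality would handle $\alpha<\beta^2/8$. We use a truncated squared loss and a different aggregation rule to reach the exact threshold with approximate labels. The generalization step in Theorem 3.2 is Occam's razor (Blumer et al., 1987).

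Our lower bounds have analogues in classification. Freund (1995) bounds the number of boosting rounds from below. Kalai and Servedio (2003) and Diakonikolas et al. (2021) show that label noise limits black-box boosting.

Rohatgi and Foster (2025) show that resets permit weaker regression oracles for a different task, exploration in block MDPs. Amortila et al. (2024) obtain tail bounds for misspecified regression by a minimax procedure over a known function class. Their procedure is not a reduction to least squares and is not known to be efficient.

## 2 Preliminaries

Write $[N]=\{0,\dots,N-1\}$. Let $\mathcal M=(\mathcal S,\mathcal A,R,P,\mu_0,H)$ be an MDP with rewards $R(s,a)\in[0,1]$, transition kernel $P$, initial distribution $\mu_0$ and horizon $H$. A policy is a sequence of maps $\pi_h:\mathcal S\to\Delta(\mathcal A)$ for $h\in[H]$. Its expected reward from state $s$ at time $h$ onward is $V_h^\pi(s)\in[0,H]$, and its return is $J(\pi)=\mathbb E_{s\sim\mu_0}V^\pi_0(s)$. The constituents are $\pi^k$ for $k\in[K]$, with values $V_h^k$. All functions are assumed measurable, and $\varepsilon,\beta\in(0,1]$.

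The next two definitions are those of Hussing et al. (2024).

**Definition 2.1 (Approximate max-following policies).** The class $\Pi_\beta$ consists of the policies $\pi$ such that, for all $h$ and $s$, we have $\pi_h(s)=\pi_h^k(s)$ for some $k$ with $V_h^k(s)\ge\max_jV_h^j(s)-\beta$. The benchmark is $J_\beta=\inf_{\pi\in\Pi_\beta}J(\pi)$.

**Definition 2.2 (Value oracle).** Given $h$ and an efficiently samplable distribution $\mu$ over states, the oracle $\mathcal O^k_\alpha(\mu,h)$ returns a function $f$ with $\mathbb E_{s\sim\mu}(f(s)-V_h^k(s))^2\le\alpha$.

The oracle may otherwise be adversarial. For an integer $b\ge1$, we call it a *$b$-bit oracle* if its answers for each pair $(h,k)$ lie in a set of at most $2^b$ functions fixed before learning starts. The learner need not know this set. An oracle that returns models with $b$ bits of parameters is an example.

**Definition 2.3 (Access models).** With *episodic access*, the learner runs episodes from $\mu_0$. With *resets*, it may also resume from any state and time it has visited.

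## 3 The $\mathsf{MaxBoost}$ learning algorithm

$\mathsf{MaxBoost}$ builds its policy one time step at a time. At step $h$, it needs value estimates that are within $\beta/2$ of the truth on nearly all states reached by the policy built so far. The subroutine $\mathsf{Sharpen}$ produces such estimates from a distribution $D$ over pairs $(s,y)$, in which the label $y$ approximates $V_h^k(s)$.

The subroutine has parameters $\rho>0$, $p\in(0,1/2)$ and $\delta\in(0,1)$. Define

$$\ell(u,y)=\min\Big\{1,\frac{(u-y)^2}{2\rho^2}\Big\},\qquad g(z)=\frac{1-z}{2(1-p)}+\frac z{2p},$$

$$T=\Big\lceil\frac{2\ln(1/\delta)}{\ln\big(1/(4p(1-p))\big)}\Big\rceil,\qquad N=\lceil T/\delta\rceil .$$

**Algorithm 1: $\mathsf{Sharpen}(D,h,k)$**

1. Set $w_0(s,y)=1$. Weights are evaluated only when needed.
2. For $t\in[T]$:
   - Put $u_t=w_t\mathbf 1\{w_t<1/\delta\}$.
   - Define $\nu_t$ by the following sampler. Draw up to $N$ independent pairs from $D$, accepting each with probability $\delta u_t(s,y)$. Output the state of the first accepted pair, or of the last pair if none is accepted.
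   - Query $f_t\leftarrow\mathcal O_\alpha^k(\nu_t,h)$.
   - Set $w_{t+1}(s,y)=w_t(s,y)\,g(\ell(f_t(s),y))$ where $w_t<1/\delta$, and $w_{t+1}=w_t$ elsewhere.
3. Let $Y(s)=\{y\in\mathbb R:\sum_{t}\ell(f_t(s),y)<T/2\}$. Return $\hat V(s)=\frac12(\inf Y(s)+\sup Y(s))$, or $0$ if $Y(s)$ is empty.

The sum in step 3 is piecewise quadratic in $y$, with at most $2T$ breakpoints. So $\hat V(s)$ is efficiently computable from $f_0(s),\dots,f_{T-1}(s)$, and no label is needed at deployment.

**Algorithm 2: $\mathsf{MaxBoost}$**

1. For $h\in[H]$:
   - Let $\mu_h$ be the law of $s_h$ under $\hat\pi_0,\dots,\hat\pi_{h-1}$.
   - For each $k\in[K]$, form a distribution $D_{h,k}$ by labelling states drawn from $\mu_h$, and set $\hat V_h^k\leftarrow\mathsf{Sharpen}(D_{h,k},h,k)$.
   - Set $\hat\pi_h(s)=\pi_h^{\hat k}(s)$, where $\hat k$ is the least maximizer of $\hat V_h^k(s)$.
2. Return $\hat\pi$.

We always use $\delta=\varepsilon/(6KH^2)$. The labels and the parameters $\rho,p$ are specified in the proofs of the next two theorems.

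**Theorem 3.1 (Resets).** *Let $0<\alpha<\beta^2/4$ and put $a=2\sqrt\alpha/\beta$. For every MDP and any $K$ constituents, $\mathsf{MaxBoost}$ with resets makes*

$$HK\left\lceil\frac{2\ln(6KH^2/\varepsilon)}{\ln\big(1/(a(2-a))\big)}\right\rceil$$

*oracle queries and returns a policy with $J(\hat\pi)\ge J_\beta-\varepsilon$. A draw from any queried distribution takes $\mathrm{poly}(H,K,1/\varepsilon,1/\alpha,1/(1-a))$ environment steps.*

**Theorem 3.2 (Episodic access).** *Let $0<\alpha\le\beta^2/100$ and $\zeta\in(0,1/2)$. For every MDP, any $K$ constituents and any $b$-bit oracle, $\mathsf{MaxBoost}$ with episodic access makes*

$$O\Big(HK\Big(1+\frac{b\alpha}{\alpha_0}\Big)\log\frac{KH}{\varepsilon\zeta}\Big)$$

*oracle queries and runs $O\big(\frac{bKH^3}{\varepsilon}\log\frac{KH}{\varepsilon\zeta}\big)$ episodes. With probability at least $1-\zeta$, it returns a policy with $J(\hat\pi)\ge J_\beta-\varepsilon$.*

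**Corollary 3.3.** *With resets and $\alpha\le\beta^2/5$, it suffices to make $O\big(HK(1+\log(KH/\varepsilon)/\log(\beta^2/\alpha))\big)$ queries. In particular, for any $\eta\in(0,1]$, $O(HK/\eta)$ queries suffice at*

$$\alpha=\frac{\beta^2}{5}\Big(\frac{\varepsilon}{KH^2}\Big)^{\eta}.$$

The corollary follows from Theorem 3.1. Indeed, $\beta^2/\alpha=4/a^2$, and the ratio $\ln(1/(a(2-a)))/\ln(4/a^2)$ is continuous and positive on $(0,2/\sqrt5]$ with limit $1/2$ at $0$. It is therefore bounded below by a positive constant.

Both theorems rest on the following lemma.

**Lemma 3.4.** *Write $V=V_h^k$. Suppose that $\tau>0$ satisfies*

$$(\sqrt\alpha+\tau)^2\le2p\rho^2\qquad\text{and}\qquad\Pr_D[|y-V(s)|>\tau]\le p\delta/T.$$

*Then the output of $\mathsf{Sharpen}(D,h,k)$ satisfies $\Pr_D[|\hat V(s)-V(s)|>\rho+\tau]\le3\delta$.*

*Proof.* Fix any valid sequence of oracle answers. All expectations are over $D$. We show that the mean weight stays bounded, whereas any pair on which the aggregate is far from the label has large weight.

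Let $Z_t=\mathbb E u_t$. We first claim that

$$\mathbb E[u_t(f_t-V)^2]\le\alpha(Z_t+1/T).\tag{1}$$

This is trivial if $Z_t=0$. Otherwise, each trial of the sampler accepts with probability $z=\delta Z_t$. Some trial accepts with probability $1-(1-z)^N\ge Nz/(1+Nz)$. Conditioned on that event, the accepted pair has density $u_t/Z_t$ with respect to $D$. The oracle guarantee on $\nu_t$ therefore gives

$$\frac{\mathbb E[u_t(f_t-V)^2]}{Z_t}\le\alpha\Big(1+\frac1{N\delta Z_t}\Big).$$

Since $N\delta\ge T$, this proves (1).

Write $\ell_t=\ell(f_t(s),y)$. Pointwise,

$$\ell_t\le\frac{(|f_t(s)-V(s)|+\tau)^2}{2\rho^2}+\mathbf 1\{|y-V(s)|>\tau\}.$$

Multiply by $u_t$ and take expectations. For the first term, use (1) and Minkowski's inequality for the measure $u_t\,dD$. For the second, use $u_t\le1/\delta$. We obtain

$$\mathbb E[u_t\ell_t]\le\frac{(\sqrt\alpha+\tau)^2}{2\rho^2}\Big(Z_t+\frac1T\Big)+\frac pT\le pZ_t+\frac{2p}T .$$

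The function $g$ equals $1+c(z-p)$ for a constant $0<c<1/(2p)$. Hence

$$\mathbb Ew_{t+1}-\mathbb Ew_t=c\,\mathbb E[u_t(\ell_t-p)]\le1/T,$$

and so $\mathbb Ew_T\le2$.

Next suppose $y\notin Y(s)$, so that $\Lambda:=\sum_t\ell_t\ge T/2$. We claim that $w_T(s,y)\ge1/\delta$. If the weight reached $1/\delta$ earlier, it has not changed since. Otherwise, the weighted AM–GM inequality and $p<1/2$ give

$$w_T=\prod_tg(\ell_t)\ge(2(1-p))^{-(T-\Lambda)}(2p)^{-\Lambda}\ge(4p(1-p))^{-T/2}\ge1/\delta .$$

Markov's inequality now yields $\Pr_D[y\notin Y(s)]\le2\delta$.

Finally, $Y(s)$ has diameter at most $2\rho$. To see this, let $|y-y'|\ge2\rho$. For every $u$, we have $(u-y)^2+(u-y')^2\ge2\rho^2$, and thus $\ell(u,y)+\ell(u,y')\ge1$. Summing over $u=f_t(s)$ shows that $y$ and $y'$ cannot both lie in $Y(s)$.

It follows that $|\hat V(s)-y|\le\rho$ whenever $y\in Y(s)$. Since $|y-V(s)|>\tau$ has probability at most $\delta$, the lemma follows. ∎

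**Lemma 3.5 (after Hussing et al., 2024).** *If $\Pr_{s\sim\mu_h}[|\hat V_h^k(s)-V_h^k(s)|>\beta/2]\le\varepsilon/(KH^2)$ for all $h$ and $k$, then $J(\hat\pi)\ge J_\beta-\varepsilon$.*

*Proof.* Call $(h,s)$ bad if one of the $K$ estimates there has error above $\beta/2$. At any other pair, the constituent chosen by $\hat\pi$ has value within $\beta$ of the maximum. Modify $\hat\pi$ to follow a true maximizer at bad pairs, and call the result $\pi$. Then $\pi\in\Pi_\beta$.

The two policies can be coupled to agree until the first bad pair. The law of $s_h$ under $\hat\pi$ is $\mu_h$, so a union bound shows that a bad pair occurs with probability at most $\varepsilon/H$. Total rewards lie in $[0,H]$, which gives $J(\hat\pi)\ge J(\pi)-\varepsilon$. ∎

*Proof of Theorem 3.1.* Choose

$$p=\frac a2,\qquad\rho=\frac\beta2\cdot\frac{1+a}{1+\sqrt a},\qquad\tau=\frac\beta2\cdot\frac{\sqrt a-a}{1+\sqrt a}.$$

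Then $\rho+\tau=\beta/2$ and $(\sqrt\alpha+\tau)^2=a\rho^2=2p\rho^2$. Also $4p(1-p)=a(2-a)$.

To sample $D_{h,k}$, draw $s\sim\mu_h$ and let $y$ be the mean return of

$$r=\Big\lceil\frac{H^2}{2\tau^2}\ln\frac{2T}{p\delta}\Big\rceil$$

independent rollouts of $\pi^k$ from $(h,s)$. By Hoeffding's inequality, $\Pr[|y-V_h^k(s)|>\tau]\le p\delta/T$. Lemmas 3.4 and 3.5 then give the guarantee on the return.

There are $HKT$ queries. Each draw from $\nu_t$ takes $O(NrH)$ steps, which is polynomial as claimed because $\tau\ge\beta\sqrt a(1-a)/8$. ∎

*Proof of Theorem 3.2.* Choose $p=1/8$, $\rho=2\beta/5$ and $\tau=\beta/10$. Then $\rho+\tau=\beta/2$, $(\sqrt\alpha+\tau)^2\le2p\rho^2$ and $T=O(\log(1/\delta))$.

At step $h$, run fresh episodes to draw

$$m=\big\lceil2\big(bT+\ln(HK/\zeta)\big)/\delta\big\rceil$$

states from $\mu_h$. Split this list into $\lceil m/r\rceil$ groups of size at most $r=\lfloor\beta^2/(100\alpha)\rfloor\ge1$. For each $k$, query the oracle on the uniform distribution over each group, and use its answer to label that group. Every label has squared error at most $r\alpha\le\tau^2$.

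Let $D_{h,k}$ be uniform on the labelled list. By Lemma 3.4, $\hat V_h^k$ differs from $V_h^k$ by more than $\beta/2$ on at most a $3\delta$ fraction of the list.

Condition on everything before step $h$. The function $\hat V_h^k$ is determined by $T$ oracle answers, so it belongs to a fixed set of at most $2^{bT}$ functions. Consider a member of this set whose error exceeds $\beta/2$ with $\mu_h$-probability above $6\delta$. By the multiplicative Chernoff bound, the corresponding fraction of the list is at most $3\delta$ with probability at most $e^{-3\delta m/4}$. Since $HK\,2^{bT}e^{-3\delta m/4}\le\zeta$, the hypothesis of Lemma 3.5 holds with probability at least $1-\zeta$.

The algorithm runs $Hm$ episodes and makes at most $HK(T+1+200\alpha m/\beta^2)$ queries. Substituting $m$ and $\delta$ gives the stated bounds. ∎

## 4 The cost of the approximate max-following benchmark

We now show that these guarantees are optimal. Throughout this section, $K\ge2$, $H\ge4$, $\beta\le1/8$ and $\varepsilon\le1/100$. This range allows $\beta=\varepsilon/H$.

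A *learner* is a randomized procedure with unlimited computation. It knows the parameters, the state and action sets, and the constituents. It takes at most $B$ environment steps, counting each start of an episode as a step, and makes at most $Q$ oracle queries. It then outputs a policy as defined in Section 2. The budgets $B$ and $Q$ may be arbitrarily large but must not depend on the number of states.

A query is specified by a sampler, which may depend on everything the learner has seen and may output stored states. On each draw, the sampler may take up to $B$ steps in fresh episodes of its own, in the learner's access model. The learner receives the entire function that the oracle returns. The learner *succeeds* if, for every MDP, set of constituents and valid oracle, it achieves $J(\hat\pi)\ge J_\beta-\varepsilon$ with probability at least $2/3$.

**Theorem 4.1.** *The following hold even with resets.*

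1. *If $\alpha>\beta^2/4$, no learner succeeds.*
2. *If $\alpha\le\beta^2/4$, every successful learner has*
$$Q=\Omega\Big(HK\Big(1+\frac{\log(KH/\varepsilon)}{\log(\beta^2/\alpha)}\Big)\Big).$$

**Theorem 4.2.** *There is an absolute constant $C$ such that, for all $\alpha\ge C\alpha_0$ and $b\ge1$, every episodic learner that succeeds with all $b$-bit oracles has $Q=\Omega(HK\,b\,\alpha/\alpha_0)$.*

We describe the hard MDPs here and complete the proofs in Appendix A.

**Common structure.** Let $L=\lfloor H/2\rfloor-1$, so that $L\ge\max\{1,H/5\}$. There are layers $X_0,\dots,X_{L-1}$ of $n$ states each, and $\mu_0$ is uniform on $X_0$. There is also an absorbing state $\bot$. The actions are the elements of $[K]$ and an action $\mathsf{quit}$. Unspecified transitions lead to $\bot$, and unspecified rewards are zero.

For each $k\in[K]$ there is a *gate*, made of two states $c_k$ and $c_k'$. It has a parameter $v\in(\beta,1]$.

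- At $c_k$, action $k$ pays $v$ and leads to $c_k'$.
- At $c_k'$, any action in $[K]\setminus\{k\}$ enters a chain of $L$ states. In the chain, every action pays $1$ and advances, and the last state leads to $\bot$.

Constituent $\pi^k$ always plays $k$, except that it quits if it is in $X_j$ at a time $h\ne j$. Consequently, the values $V_h^k$ outside $X_h$, and all values for $h\ge L$, do not depend on the hidden parts of the constructions. Our oracles report these values exactly.

Gates are entered by time $L$, which leaves enough time to finish the chain. At $c_k$, constituent $k$ has value $v$ and the others have value $0$. At $c_k'$, constituent $k$ has value $0$ and the others have value $L$. Every policy in $\Pi_\beta$ therefore collects $W:=v+L$ from a gate, and no policy collects more.

**The corridor MDP.** Each layer state $x$ has a hidden correct action $\kappa(x)\in[K]$. Let $\phi_{h,k}$ be the fraction of $X_h$ on which $\kappa=k$. At $x\in X_h$ with $h<L-1$, the action $k=\kappa(x)$ pays $v(1-\phi_{h+1,k})$ and leads to a uniform state of $X_{h+1}$. In the last layer, it pays nothing and leads to $c_k$.

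**Observation 4.3.** *In the corridor MDP, $V_h^k(x)=v\mathbf 1\{\kappa(x)=k\}$ on $X_h$. For a policy $\pi$, put $e_h=\frac1n\sum_{x\in X_h}\big(1-\pi_h(\kappa(x)\mid x)\big)$. Then*

$$J_\beta-J(\pi)\ge\frac L2\min\Big\{1,\sum_he_h\Big\}.$$

The value formula follows by backward induction, since $v(1-\phi_{h+1,k})+v\phi_{h+1,k}=v$. Hence every policy in $\Pi_\beta$ plays $\kappa$ throughout the layers and then collects $W$. Couple $\pi$ with such a policy. It never earns more, and it earns at least $L$ less if it makes a mistake in the layers. A mistake has probability

$$1-\prod_h(1-e_h)\ge1-e^{-\sum_he_h}\ge\tfrac12\min\Big\{1,\sum_he_h\Big\}.$$

**The exit MDP.** Set $v=8\beta$. For $h\in[L]$ and $1\le k<K$, there is a hidden set $G_{h,k}\subseteq X_h$. Action $0$ leads to a uniform state of the next layer. From the last layer, it leads to $c_0$ with probability $1/2$. At $x\in X_h$, an action $k\ge1$ leads to $c_k$ with probability $3/4$ if $x\in G_{h,k}$, and with probability $1/4$ otherwise.

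**Observation 4.4.** *In the exit MDP, on $X_h$ we have $V_h^0=4\beta$ and $V_h^k=2\beta+4\beta\mathbf 1_{G_{h,k}}$ for $k\ge1$. Moreover,*

$$\frac{J_\beta}W=\frac12+\frac14\Big(1-\prod_h\Big(1-\frac{|\bigcup_kG_{h,k}|}n\Big)\Big),\tag{2}$$

*and every policy $\pi$ satisfies*

$$\frac{J(\pi)}W\le\frac12+\sum_h\Pr_\pi[s_h\in X_h]\sum_{k\ge1}\frac1n\sum_{x\in X_h}\pi_h(k\mid x)\Big(\frac12\mathbf 1\{x\in G_{h,k}\}-\frac14\Big).\tag{3}$$

The values follow because $\pi^k$ earns $8\beta$ if it reaches $c_k$, and nothing otherwise. Distinct values differ by at least $2\beta$. So a policy in $\Pi_\beta$ plays $0$ until it meets a hidden set, and then takes a corresponding exit. This gives (2). For (3), a policy's return is at most $W$ times its probability of reaching a gate. Compare the success probability of each exit with the probability $1/2$ obtained by playing $0$ throughout.

## 5 Conclusion

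Competing with approximate max-following requires value estimates only at the scale $\beta$ that defines the benchmark. With resets, the threshold for the squared error is exactly $\beta^2/4$, and logarithmically many queries per constituent and time step suffice at any fixed fraction of it. Without resets, the accuracy $\alpha_0$ of Hussing et al. marks the point beyond which the number of queries must grow with the complexity of the oracle's answers.

**Limitations and Future Work.** Our results concern oracle accuracy and query count. We do not claim a reduction in total environment samples. Theorem 3.2 queries the oracle on small sets of stored states. Definition 2.2 permits this, but an oracle trained only on reset-free rollouts may be unable to answer such queries. The lower bounds treat the oracle as a black box, so they do not apply to methods that exploit a known function class. The exact threshold constant for episodic access, which lies between $1/100$ and $1/4$, remains open.

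## A Additional Proofs

We draw the instance at random and let $n\to\infty$ with all other parameters, including $B$ and $Q$, fixed. If the learner fails with probability above $1/3$ on the random instance, it does so on some fixed instance.

Both proofs use the following device. Fix the learner's coins. A *summary* lists the environment's answers to the learner, together with a bounded amount of extra data specified in each proof. States and rewards take $O(n)$ values, so there are $n^{O(1)}$ summaries.

Given any summary, we can *replay* the learner. We feed it the listed environment answers, along with oracle answers reconstructed from the summary and the instance. A replay that is inconsistent or does not finish within the budgets outputs a default policy. Replaying the true summary reproduces the learner's output.

For a fixed summary, Hoeffding's inequality shows that an average of $\Theta(n)$ independent bounded variables is within $n^{-1/4}$ of its mean, except with probability $e^{-\Omega(\sqrt n)}$. By a union bound, any bounded number of such statements per summary hold for all summaries at once with probability $1-o(1)$. In particular, they hold for the true summary.

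### A.1 Proof of Theorem 4.1

Use the corridor MDP, with the actions $\kappa(x)$ independent and uniform.

**Part 1.** Let $v=\min\{1,2\sqrt\alpha\}>\beta$. The oracle answers $v/2$ on $X_h$, so its squared error is at most $v^2/4\le\alpha$. For a fixed summary, the replayed policy is independent of $\kappa$. Hence, with probability $1-o(1)$, the learner's output has $e_0\ge1-1/K-o(1)\ge1/4$. By Observation 4.3, it loses at least $L/8>\varepsilon$.

**Part 2.** Let $v=2\beta$ and $M=\lceil4\beta^2/\alpha\rceil$. Let $d\ge0$ be the largest integer with $M^d<KL^2/(64\varepsilon)$, and put $\theta=M^{-d}$. We show that a learner with $Q\le(d+1)LK/8$ fails.

*The oracle.* Give each layer state independent uniform digits $z_{k,t}(x)\in[M]$, for $k\in[K]$ and $1\le t\le d$. Consider the $t$-th query to the pair $(h,k)$, with distribution $\mu$. If $t\le d$, the oracle chooses a digit $j_{h,k,t}$ such that $\mu\{x\in X_h:z_{k,t}(x)=j_{h,k,t}\}\le1/M$. On $X_h$, it returns $v\chi_{k,t}$, where

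$$\chi_{k,t}(x)=\mathbf 1\{\kappa(x)=k\ \text{ or }\ z_{k,t}(x)=j_{h,k,t}\}.$$

The squared error is at most $v^2/M\le\alpha$. If $t>d$, the oracle returns $V_h^k$.

Call a pair *heavy* if it is queried more than $d$ times, and *light* otherwise. At most $LK/8$ pairs are heavy, so at least $L/2$ layers have at least $3K/4$ light pairs. Include the set of heavy pairs and all digits $j_{h,k,t}$ in the summary, setting unused digits to $0$.

*What the answers reveal.* Fix a summary. The *view* of $x\in X_h$ consists of all bits $\chi_{k,t}(x)$, together with $\mathbf 1\{\kappa(x)=k\}$ for the heavy pairs $(h,k)$. The replayed policy is a function of the views. Given the views, the actions $\kappa(x)$ remain independent across states.

Call $k$ a *candidate* at $x$ if $(h,k)$ is light and $\chi_{k,t}(x)=1$ for all $t\le d$. Call $x$ *ambiguous* if $(h,\kappa(x))$ is light and there are at least two candidates. The view determines whether $x$ is ambiguous.

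Given $\kappa(x)$, the bits $\chi_{k,t}(x)$ for $k\ne\kappa(x)$ are independent Bernoulli$(1/M)$ variables. At an ambiguous state, the view therefore has the same likelihood under each candidate, so $\kappa(x)$ is conditionally uniform over the candidates. Any action there is wrong with conditional probability at least $1/2$.

*The loss.* Consider a layer with $u\ge3K/4$ light pairs. Then $u\ge2$, so $u-1\ge3K/8$. Each state of this layer is independently ambiguous with probability

$$\frac uK\big(1-(1-\theta)^{u-1}\big)\ge\frac34\cdot\frac12\min\Big\{1,\frac{3K\theta}8\Big\}\ge\frac9{64}\min\{1,K\theta\}.$$

Apply Hoeffding's inequality to the number of ambiguous states and then, conditionally on the views, to the mistakes. With probability $1-o(1)$, the learner's output has $e_h\ge\frac1{16}\min\{1,K\theta\}$ in at least $L/2$ layers. Observation 4.3 and the choice of $d$ give

$$J_\beta-J(\hat\pi)\ge\frac L{64}\min\{1,LK\theta\}>\varepsilon .$$

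A successful learner thus has $Q>(d+1)LK/8$. By the maximality of $d$,

$$d+1\ge\max\Big\{1,\frac{\ln(KL^2/(64\varepsilon))}{\ln M}\Big\}.$$

We have $KL^2/(64\varepsilon)\ge KH/(320\varepsilon)\ge2.5$, so the numerator is $\Omega(\log(KH/\varepsilon))$. Since $\beta^2/\alpha\ge4$, the denominator is $O(\log(\beta^2/\alpha))$. This proves the bound. ∎

### A.2 Proof of Theorem 4.2

Use the exit MDP, and set

$$\Gamma=L(K-1),\qquad q=\frac{32\varepsilon}{L\Gamma},\qquad\lambda=\frac\alpha{16\beta^2},\qquad I=\lceil\Gamma b/2\rceil .$$

Place each $x\in X_h$ in each $G_{h,k}$ independently with probability $q$. We have $q\Gamma\le1/2$ and $\lambda/q\ge\alpha/(25600\,\alpha_0)$. Choose $C$ so that $\lambda/q\ge72$. We show that a learner with $Q\le I\lambda/(72q)$ fails, which proves the theorem.

*The oracle.* Take $n$ divisible by $b$, and divide each layer into $b$ equal blocks. For each of the $\Gamma$ pairs $(h,k)$ with $k\ge1$, the oracle marks each block of $X_h$ as open or closed. All blocks start closed.

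Consider a query to such a pair with distribution $\mu$. Let $U$ be the part of $G_{h,k}$ that lies in closed blocks. While $\mu(U)>\lambda$, the oracle draws $x\sim\mu(\cdot\mid U)$, opens the block of $x$, and updates $U$. It then returns $V_h^k$ on open blocks and $2\beta$ on closed blocks. Queries with $k=0$ are answered exactly.

The squared error is $16\beta^2\mu(U)\le\alpha$. For a given instance and pair, the answer is determined by the set of open blocks. So this is a valid $b$-bit oracle.

*Few blocks are opened.* Fix a schedule $1\le t_1\le\dots\le t_I\le Q$. We bound the probability that the first $I$ openings occur at these queries.

Consider the following auxiliary experiment. For each $i$, at query $t_i$, the oracle runs the sampler once to draw $x\sim\mu$ without conditioning. The draw is a *hit* if $x\in U$, in which case the oracle opens its block. Otherwise the experiment stops. We take $U$ to be empty for pairs with no hidden set. No other blocks are opened, and answers are formed from the open blocks as before. The learner is cut off if it exceeds its budgets.

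For a fixed instance, a real opening selects $x\in U$ with probability $\mu(x)/\mu(U)\le\mu(x)/\lambda$. All other factors in the probability of a history with this schedule are the same in the two experiments. Therefore

$$\Pr_{\rm real}[\text{the first $I$ openings follow the schedule}]\le\lambda^{-I}\Pr_{\rm aux}[I\text{ hits}].\tag{4}$$

The auxiliary experiment takes at most $(I+1)B$ environment steps. Every entry into a layer is a fresh uniform draw, so the probability that some layer state is entered twice is $o(1)$. Under episodic access, each entry permits only one action at that state.

Condition on the auxiliary history through the end of a draw, before testing for a hit. This history consists of all coins used, all environment answers, and the membership bits in open blocks. It determines the drawn state. As a function of the remaining membership bits, its likelihood is proportional to a product. Each play of an action $k\ge1$ at a state $x\in X_h$ contributes one factor, which lies in $\{1/4,3/4\}$ and depends only on $\mathbf 1\{x\in G_{h,k}\}$.

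If no layer state has been entered twice, each bit appears in at most one factor. Each bit in a closed block then has posterior probability at most $3q$, and so does a hit. Multiplying over the $I$ draws gives

$$\Pr_{\rm aux}[I\text{ hits}]\le(3q)^I+o(1).$$

There are at most $\binom{Q+I-1}I\le(e(1+Q/I))^I$ schedules, and $1+Q/I\le\lambda/(36q)$. By (4),

$$\Pr_{\rm real}[\text{at least $I$ openings}]\le(e/12)^I+o(1)\le1/4$$

for large $n$. Thus, with probability at least $3/4$, fewer than $\Gamma b/2$ blocks are opened over all pairs.

*The loss.* By (2) and Hoeffding's inequality, with probability $1-o(1)$,

$$\frac{J_\beta}W\ge\frac12+\frac{1-(1-q)^\Gamma}4-o(1)\ge\frac12+\frac{3q\Gamma}{16}-o(1).$$

The second inequality uses $q\Gamma\le1/2$.

Include in the summary the pair named by each query and its open blocks after that query. For a fixed summary, the replayed policy is independent of the membership bits in blocks that remain closed. Split the innermost sum in (3) into blocks, keeping the factor $1/n$. With probability $1-o(1)$, the following hold for all summaries.

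- A closed block contributes at most $o(1)$, because each of its terms has mean $\pi_h(k\mid x)(q/2-1/4)\le0$.
- An open block contributes at most $|G_{h,k}\cap\text{block}|/(4n)\le q/(4b)+o(1)$.

If fewer than $\Gamma b/2$ blocks are open, (3) gives $J(\hat\pi)/W\le\frac12+q\Gamma/8+o(1)$. Hence, with probability at least $3/4-o(1)$,

$$J_\beta-J(\hat\pi)\ge\frac{Wq\Gamma}{16}-o(1)\ge2\varepsilon-o(1)>\varepsilon .$$

The learner therefore fails. ∎
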